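# A Short Convergence Proof for Barrier-Smoothed Gradient Decomposition Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the accelerated convergence rate stated by Tran Dinh, Necoara and Diehl for their barrier-smoothed dual decomposition method. The original analysis uses a local, non-quadratic model of the smoothed dual function. We replace it by one observation: the image of the feasible set under the coupling matrix lies in a ball whose radius is the constant already used in the step size. This bounds both the gradient and the curvature of the smoothed dual function on the whole space. The rate follows for the same algorithm, with the same constant, and from every starting point. We also prove the convergence theorem for the companion path-following method.

**Keywords.** Separable convex optimization · dual decomposition · self-concordant barrier · fast gradient method

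## 1 Introduction

Large convex programs in control, networks and resource allocation often consist of independent blocks tied together by linear equations. Dualizing these equations lets the blocks be treated in parallel. The resulting dual function is usually nonsmooth, so it is commonly smoothed before it is minimized.

Two kinds of smoothing are relevant here. The first uses a strongly convex prox-function and produces a Lipschitz continuous gradient. It is due to Nesterov [6] and was applied to decomposition in [3]. The second uses a self-concordant barrier, and has been combined with Newton steps [4, 10] and with subgradient steps [7]. Tran Dinh, Necoara and Diehl [9] combined it with gradient steps. They stated two theorems: the convergence of a path-following method, and an $O(1/k^2)$ bound for an accelerated method started in a neighbourhood of the solution. We call the latter the *main theorem*. Their analysis treats the smoothed gradient as not Lipschitz continuous and develops a local substitute for this property. Such a substitute is also used in [8].

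We show that the main theorem needs no substitute. Under the assumptions of [9] the gradient is globally Lipschitz continuous, with a constant $L$ for which the prescribed step size always lies in $[1/(3L),1/L]$.

*Contribution.* The results are as follows.

- (a) We prove the main theorem (Theorem 2) from one short lemma (Lemma 1) and the usual telescoping sum. The local gradient inequality of [9], its integration, the optimization of the step size and the quadratic approximation of the resulting decrease are all dispensed with.
- (b) We remove the hypothesis on the starting point. This also closes a gap: the proof in [9] needs that hypothesis at every iteration, but has it only at the first.
- (c) We prove the convergence of the path-following method (Theorem 1) by exhibiting one decreasing quantity.

The tools are classical. The passage from strong convexity to smoothness is that of [6]. Lower bounds on the Hessian of a barrier of a bounded set are known, see [5, Corollary 4.2.1] and [2], and the one we need is already implicit in [9, Lemma 5]. The telescoping sum is the standard one for accelerated methods [1, 5, 11] and is also used in [9]. The simplification comes from applying the Hessian bound along a whole segment instead of at the current point, and from using feasibility to bound the step size from below. No result of [9] is assumed. Our comments on [9], and the numbers we quote from it, refer to its arXiv version.

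*Outline.* Section 2 fixes the problem, and Section 3 proves the key lemma. Sections 4 and 5 treat the two algorithms and are independent of each other, so the main theorem can be read directly after Section 3. An appendix settles a degenerate case of Theorem 1.

*Notation and terminology.* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a barrier $F$ we put
$$\|h\|_x:=[h^T\nabla^2F(x)h]^{1/2},\qquad D(z,x):=F(z)-F(x)-\nabla F(x)^T(z-x).$$
The function $\omega(s):=s-\ln(1+s)$ is convex and increasing on $[0,\infty)$.

## 2 The separable problem and its Lagrangian dual

We consider the problem
$$\max\Big\{\phi(x):=\sum_{i=1}^N\phi_i(x_i)\ :\ Ax=b,\ \ x\in X:=X_1\times\dots\times X_N\Big\},\tag{SepCP}$$
where $A\in\mathbb R^{m\times n}$, each $X_i\subset\mathbb R^{n_i}$ is closed and convex, and each $\phi_i:\mathbb R^{n_i}\to\mathbb R$ is concave, possibly nonsmooth. Its Lagrangian and its dual function are
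$$\mathcal L(x,y):=\phi(x)+y^T(Ax-b),\qquad g(y):=\sup_{x\in X}\mathcal L(x,y).\tag{1}$$
We work under the two assumptions of [9].

**Assumption A.1.** Problem (SepCP) has a solution, and $A$ has full row rank. Either $X$ is polyhedral or its relative interior contains a solution of $Ax=b$.

## 3 Barrier smoothing and a global quadratic bound

**Assumption A.2.** Every $X_i$ is bounded and has a $\nu_i$-self-concordant barrier $F_i$ on its nonempty interior.

The sum $F:=\sum_iF_i$ is then a self-concordant barrier for $X$ with parameter $\nu:=\sum_i\nu_i$, and its Hessian is positive definite. Let $x^c$ be its minimizer, normalize $F(x^c)=0$, and put $\kappa:=\sum_i(\nu_i+2\sqrt{\nu_i})$. The main theorem uses two textbook inclusions [5, Theorems 4.1.5 and 4.2.6], the second applied block by block:

- **(B1)** If $x\in\operatorname{int}X$ and $\|h\|_x<1$, then $x+h\in\operatorname{int}X$.
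- **(B2)** If $z\in X$, then $\|z-x^c\|_{x^c}\le\kappa$.

For $t>0$, the *smoothed dual function* is
$$g(y;t):=\max_{x\in\operatorname{int}X}\{\mathcal L(x,y)-tF(x)\}.\tag{2}$$
The maximizer $x^*(y;t)$ exists and is unique, because $F$ is strictly convex and tends to infinity at the boundary. As a maximum of affine functions, $g(y;t)$ is jointly convex in $(y,t)$. The *smoothed dual problem* is
$$g^*(t):=\min_{y\in\mathbb R^m}g(y;t).\tag{3}$$
The algorithms use the positive constants
$$c_A(x):=\max_{\|h\|_x\le1}\|Ah\|=\|A\nabla^2F(x)^{-1}A^T\|^{1/2},\qquad \bar c_A:=\kappa\,c_A(x^c).\tag{4}$$
(The square root is missing from [9, (19)], but (4) is the quantity used in the proofs there; see [9, Lemma 5].)

Let $x:=x^*(y;t)$ and $p:=Ax-b$. The first-order optimality condition for (2) reads
$$\mathcal L(z,y)\le\mathcal L(x,y)+t\nabla F(x)^T(z-x)\qquad(z\in X).\tag{5}$$
Adding $d^T(Az-b)-tF(z)$ to both sides and maximizing over $z$ gives, for every $d\in\mathbb R^m$,
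$$g(y+d;t)\le g(y;t)+p^Td+\sup_{z\in\operatorname{int}X}\{d^TA(z-x)-tD(z,x)\}.\tag{6}$$

**Lemma 1.** *Let A.1 and A.2 hold. Let $y,d\in\mathbb R^m$, $t>0$ and $p:=Ax^*(y;t)-b$. Then*
$$\|p\|\le2\bar c_A,\qquad c_A(z)\le\bar c_A\quad(z\in\operatorname{int}X),\tag{7}$$
$$0\le g(y+d;t)-g(y;t)-p^Td\le\frac{\bar c_A^2}{2t}\|d\|^2.\tag{8}$$
*In particular, $\nabla g(y;t)=p$.*

*Proof.* By (B2), the set $AX$ lies in the ball of radius $\bar c_A$ about $Ax^c$. Any two of its points are therefore at distance at most $2\bar c_A$. The pair $Ax^*(y;t)$ and $b$ gives the first bound in (7); here $b\in AX$ because (SepCP) is feasible. The pairs $A(z\pm h)$ with $\|h\|_z<1$, which lie in $AX$ by (B1), give the second.

The second bound says that $h^T\nabla^2F(\cdot)h\ge\|Ah\|^2/\bar c_A^2$ throughout $\operatorname{int}X$. Taylor's formula then yields $D(z,x)\ge\|A(z-x)\|^2/(2\bar c_A^2)$. Hence the supremum in (6) is at most
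$$\max_{s\ge0}\Big\{\|d\|s-\frac{ts^2}{2\bar c_A^2}\Big\}=\frac{\bar c_A^2}{2t}\|d\|^2.$$
The lower bound in (8) follows by using $x^*(y;t)$ as a trial point for $g(y+d;t)$. ∎

*Remark 1.* By [5, Theorem 2.1.5], (8) means that $\nabla g(\cdot;t)$ is Lipschitz continuous with constant $\bar c_A^2/t$, contrary to what is said at the start of [9, Section 5].

## 4 The path-following gradient method

### 4.1 One gradient step

This method uses the local constant $c_A(x)$ in its step size. We therefore insert into (6) a local lower bound on $D$, namely [5, Theorem 4.1.7]:

- **(B3)** $D(z,x)\ge\omega(\|z-x\|_x)$ for all $x,z\in\operatorname{int}X$.

This use of (B3) follows [7]. It gives the decrease of [9, Lemma 6], at fixed $t$, directly.

**Lemma 2.** *Let A.1 and A.2 hold. Put $p:=\nabla g(y;t)$, $\lambda:=\|p\|$, $c:=c_A(x^*(y;t))$ and $\alpha:=t/(c(c+\lambda))$. Then*
$$g(y-\alpha p;t)\le g(y;t)-t\,\omega(\lambda/c).\tag{9}$$

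*Proof.* With $\tau:=\lambda/c$ we have $\alpha\lambda c=t\omega'(\tau)$ and $\alpha\lambda^2=t\tau\omega'(\tau)$. Take $d=-\alpha p$ in (6) and write $s:=\|z-x\|_x$, so that $d^TA(z-x)\le\alpha\lambda cs$. By (B3) and the convexity of $\omega$,
$$g(y-\alpha p;t)-g(y;t)\le t\sup_{s\ge0}\{\omega'(\tau)(s-\tau)-\omega(s)\}=-t\omega(\tau).\qquad∎$$

### 4.2 The algorithm

We omit the stopping tests from both algorithms. To a primal iterate $x^k$ we attach the numbers
$$\lambda_k:=\|Ax^k-b\|,\quad c_k:=c_A(x^k),\quad\omega_k:=\omega(\lambda_k/c_k),\quad\alpha_k:=\frac{t_k}{c_k(c_k+\lambda_k)}.$$

**Algorithm 1** (*Path-following gradient decomposition* [9]).

**Initialization:** Choose $t_0>0$ and $y^0\in\mathbb R^m$, and set $x^0:=x^*(y^0;t_0)$.

**Iteration** $k=0,1,\dots$:

- *Step 1:* $t_{k+1}:=(1-\sigma_k)t_k$, where $\sigma_k:=\dfrac{\omega_k}{2(\omega_k+F(x^k))}$ and $0/0:=0$.
- *Step 2:* $x^{k+1}:=x^*(y^k;t_{k+1})$.
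- *Step 3:* $y^{k+1}:=y^k-\alpha_{k+1}(Ax^{k+1}-b)$.

**End.**

### 4.3 Convergence analysis

The next result contains [9, Theorem 1].

**Theorem 1.** *Let A.1 and A.2 hold, and suppose that $\underline t:=\inf_kt_k>0$ in Algorithm 1. Then $\|\nabla g(y^k;t_{k+1})\|\to0$. Moreover, $\{y^k\}$ is bounded and each of its limit points solves (3) at $t=\underline t$.*

*Proof.* Take $\bar x\in\operatorname{int}X$ with $A\bar x=b$. If $X$ is not polyhedral, A.1 provides such a point; otherwise Lemma 3 in the appendix does. The midpoints $(z+\bar x)/2$ with $z\in X$ form a compact subset of $\operatorname{int}X$, on which $F$ has a maximum $M\ge0$. Using them as trial points in (2) gives
$$g(y;t)\ge\tfrac12g(y)+\tfrac12\phi(\bar x)-t_0M\qquad(0<t\le t_0).$$
Put $g(y;0):=g(y)$ and $E(y;t):=g(y;t)-\phi(\bar x)+2t_0M$. Since $g(y)\ge\phi(\bar x)$, we obtain
$$0\le E(y;0)\le2E(y;t)\qquad(0<t\le t_0).\tag{10}$$
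The function $E(y;\cdot)$ is convex on $[0,\infty)$, so
$$E(y^k;t_{k+1})\le(1-\sigma_k)E(y^k;t_k)+\sigma_kE(y^k;0)\le(1+\sigma_k)E(y^k;t_k).$$
Lemma 2 and the inequality $(1+\sigma_k)t_{k+1}\le t_k$ now give
$$0\le t_{k+1}E(y^{k+1};t_{k+1})\le t_kE(y^k;t_k)-t_{k+1}^2\omega_{k+1}.\tag{11}$$
As $t_k\ge\underline t>0$, it follows that $\omega_k\to0$. Since $c_k\le\bar c_A$, we get $\|\nabla g(y^k;t_{k+1})\|=\lambda_{k+1}\to0$.

By (10) and (11), $g(y^k)$ is bounded above. If $B\subset X$ is a closed ball of radius $\delta>0$ about $\bar x$, then $g(y)\ge\min_B\phi+\delta\|A^Ty\|$. Since $A$ has full row rank, $\{y^k\}$ is bounded. Finally, for every $y$,
$$g(y^k;t_{k+1})\le g(y;t_{k+1})+\lambda_{k+1}\|y-y^k\|.$$
The finite convex function $g(\cdot\,;\cdot)$ is continuous on $\mathbb R^m\times(0,\infty)$, and $t_k\downarrow\underline t$. Thus every limit point $y^*$ satisfies $g(y^*;\underline t)\le g(y;\underline t)$. ∎

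*Remark 2.* The midpoint comparison is a special case of the segment argument in [9, Lemma 1]. Once $\bar x$ is given, the proof uses only $0\le\sigma_k<1$. Under strict feasibility it therefore covers every nonincreasing sequence $\{t_k\}$ with a positive limit, including one produced by the safeguarded rule [9, (33)].

## 5 The fast gradient decomposition algorithm

In this section the parameter $\underline t>0$ is fixed, and $\lambda_k$ and $\alpha_k$ refer to the following algorithm.

**Algorithm 2** (*Fast gradient decomposition* [9]).

**Initialization:** Choose $y^0\in\mathbb R^m$, and set $r^0:=y^0$ and $\theta_0:=1$.

**Iteration** $k=0,1,\dots$:

- *Step 1:* $v^k:=(1-\theta_k)y^k+\theta_kr^k$, $\ p^k:=\nabla g(v^k;\underline t)$ and $\lambda_k:=\|p^k\|$.
- *Step 2:* $y^{k+1}:=v^k-\alpha_kp^k$, where $\alpha_k:=\dfrac{\underline t}{\bar c_A(\bar c_A+\lambda_k)}$.
- *Step 3:* $r^{k+1}:=r^k-\dfrac{\underline t}{2\bar c_A^2\theta_k}\,p^k$.
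- *Step 4:* $\theta_{k+1}:=\frac12\theta_k\big[(\theta_k^2+4)^{1/2}-\theta_k\big]$.

**End.**

In [9] the vector $v^k$ is stored and $r^k$ is recovered from it; the iterates are the same. The main theorem [9, Theorem 2] is the following statement under the additional hypothesis $\lambda_0\le3\bar c_A/4$.

**Theorem 2.** *Let A.1 and A.2 hold, and let $y^*$ be any solution of (3) at $t=\underline t$. For every $y^0\in\mathbb R^m$ and every $k\ge0$, the iterates of Algorithm 2 satisfy*
$$g(y^k;\underline t)-g^*(\underline t)\le\frac{4\bar c_A^2}{\underline t\,(k+1)^2}\,\|y^0-y^*\|^2.\tag{12}$$

*Proof.* Put $G:=g(\cdot;\underline t)-g^*(\underline t)$ and $L:=\bar c_A^2/\underline t$. By (7), the number $s:=L\alpha_k=\bar c_A/(\bar c_A+\lambda_k)$ lies in $[\frac13,1]$. On this interval $s-s^2/2\ge\frac5{18}>\frac14$, so (8) gives
$$G(y^{k+1})\le G(v^k)-\Big(s-\frac{s^2}2\Big)\frac{\lambda_k^2}{L}\le G(v^k)-\frac{\lambda_k^2}{4L}.\tag{13}$$
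Next, evaluate the tangent inequality of $G$ at $v^k$ at the points $y^k$ and $y^*$, and average with weights $1-\theta_k$ and $\theta_k$:
$$G(v^k)\le(1-\theta_k)G(y^k)+\theta_k(p^k)^T(r^k-y^*).\tag{14}$$
Let $a_k:=1/\theta_k$ and $a_{-1}:=0$. Step 4 means that $a_k^2-a_k=a_{k-1}^2$, which also shows that $\theta_k\in(0,1]$. Step 3 reads $r^{k+1}=r^k-\frac{a_k}{2L}p^k$. Adding (13) and (14) and multiplying by $a_k^2$, we find
$$a_k^2G(y^{k+1})-a_{k-1}^2G(y^k)\le a_k(p^k)^T(r^k-y^*)-\frac{a_k^2\lambda_k^2}{4L}=L\|r^k-y^*\|^2-L\|r^{k+1}-y^*\|^2.$$
Summation gives $a_{k-1}^2G(y^k)\le L\|y^0-y^*\|^2$. Since $a_0=1$ and $a_k=\frac12+(a_{k-1}^2+\frac14)^{1/2}\ge a_{k-1}+\frac12$, we have $a_{k-1}\ge(k+1)/2$ for $k\ge1$. This proves (12) for $k\ge1$. For $k=0$, apply (8) at $y^*$, where the gradient vanishes. ∎

*Remark 3 (Comparison with the original proof).* In [9], inequality (13) is derived from a decrease of the form (9) and the bound $\omega(\tau)\ge\tau^2/4$ on $[0,3/4]$. That derivation requires $\lambda_k\le3\bar c_A/4$ for all $k$, which is not verified for $k\ge1$. Adding (7) to it would not be enough, because $\omega(\tau)<\tau^2/4$ at $\tau=2$. The quadratic bound (8) covers the whole range $\lambda_k\le2\bar c_A$, so the iterates need not be localized.

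*Remark 4 (Other constants).* The proofs of Lemma 1 and Theorem 2 use only that $\operatorname{diam}(AX)\le2\bar c_A$. Hence $\bar c_A$ may be replaced, in both Algorithm 2 and (12), by any $\hat c\ge\frac12\operatorname{diam}(AX)$. For example, let $X=[-1,1]^n$ with $F_i(x_i)=-\ln(1-x_i^2)$ and $\nu_i=2$. Then $\bar c_A=(2+\sqrt2)\,n\|A\|$, while $\hat c=\sqrt n\,\|A\|$ is admissible.

## 6 Concluding remarks

The accelerated rate of [9] rests on the single estimate $\operatorname{diam}(AX)\le2\bar c_A$. Applied to the ellipsoids in (B1), it gives a global quadratic bound on the smoothed dual function. Applied to the residual, it keeps the step size within a factor of three of $1/L$. The rate is therefore global, and the preliminary phase of the switching strategy in [9] is not needed to guarantee it.

## Appendix: strict feasibility in the polyhedral case

For polyhedral $X$, Assumption A.1 allows all feasible points to lie on the boundary. In that case $\nabla g(\cdot;t)$ never vanishes, so (3) has no solution. This case is not treated in [9], where (3) is taken to be solvable. We show that the hypothesis of Theorem 1 excludes it. The argument is not needed for Theorem 2. It uses one more standard fact [5, Theorem 4.2.4]:

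- **(B4)** $\nabla F(x)^T(z-x)\le\nu$ for all $x\in\operatorname{int}X$ and $z\in X$.

**Lemma 3.** *Under the hypotheses of Theorem 1, $b\in A(\operatorname{int}X)$.*

*Proof.* Suppose not. The set $A(\operatorname{int}X)$ is open and convex, so there is a unit vector $u$ with $u^T(Az-b)\ge0$ on $X$ and $\gamma:=u^T(Ax^c-b)>0$. For $k\ge1$ put $R_k:=e+\|y^{k-1}\|$, so that $\ln R_k\ge1$. Below, $C$ denotes positive constants independent of $k$.

Write $x^k=x^c+s(z-x^c)$ with $z\in\partial X$ and $s\in[0,1)$. Let $f(\xi):=F(x^c+\xi(z-x^c))$ for $\xi\in[0,1)$. Then $f(0)=f'(0)=0$, while (B1) and (B4) give $(1-\xi)^2f''(\xi)\ge1$ and $(1-\xi)f'(\xi)\le\nu$. Integrating, we get
$$\frac1{1-s}\le1+f'(s),\qquad F(x^k)\le\nu\ln\frac1{1-s}.$$
The finite concave function $\phi$ is Lipschitz continuous on the compact set $X$, so (5) yields
$$t_k\,s\,f'(s)\le\mathcal L(x^k,y^{k-1})-\mathcal L(x^c,y^{k-1})\le CsR_k.$$
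Since $t_k\ge\underline t$, we obtain $1/(1-s)\le CR_k$, a bound that is trivial when $s=0$. Also $\lambda_k\ge u^T(Ax^k-b)\ge(1-s)\gamma$. Therefore
$$F(x^k)\le C\ln R_k,\qquad\lambda_k\ge\frac1{CR_k}.\tag{15}$$

We have $\underline t\sum_k\sigma_k\le\sum_k(t_k-t_{k+1})<\infty$. For large $k$ it follows that $\sigma_k\le1/4$, and Step 1 of Algorithm 1 then gives
$$\omega_k\le4\sigma_kF(x^k)\le C\sigma_k\ln R_k.\tag{16}$$
The inequality $\omega(\tau)=\int_0^\tau\frac{\xi}{1+\xi}\,d\xi\ge\frac{\tau^2}{2(1+\tau)}$ shows that $\alpha_k\lambda_k^2\le2t_0\omega_k$. By (15) and (16), for large $k$,
$$R_{k+1}\le R_k+\alpha_k\lambda_k\le R_k+\frac{2t_0\omega_k}{\lambda_k}\le R_k(1+C\sigma_k\ln R_k).$$
Thus $\ln R_{k+1}\le(1+C\sigma_k)\ln R_k$, and $\{R_k\}$ is bounded because $\sum_k\sigma_k<\infty$. Now (16) gives $\omega_k\to0$, and $c_k\le\bar c_A$ gives $\lambda_k\to0$. This contradicts (15). ∎
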